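# Small Steps and Random Costs Make Boosting Sparse on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

$L_1$-AdaBoost and its small-step relative $\varepsilon$-AdaBoost approach the maximum margin, and both are expected to use few weak learners. This expectation can fail. We prove that it holds once each weak learner is divided by an independent random cost, drawn from a specified distribution on $[1,1+\tau]$ with $\tau<1/3$.

Suppose $p$ binary weak learners separate $m$ examples with maximum margin $\theta^*>0$, and put $\nu=\tau\theta^*$. With high probability, for every step size $\varepsilon\le\nu^2$, $\varepsilon$-AdaBoost reaches margin $\theta^*-3\nu$ with $\tilde O(K)$ distinct weak learners, however many rounds this takes. Here $K=\nu^{-2}$ for every class, $K=C_d\nu^{-2d/(d+1)}$ for VC dimension $d\ge2$, and $K=\sqrt d/\nu$ for decision stumps on $d$ features. The notation $\tilde O$ hides powers of $\ln(mp/\nu)$.

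The exact path of $L_1$-AdaBoost reaches margin $\theta^*-2\nu$ after $\tilde O(K)$ expected turning points, and the entire path has $\tilde O(K^{3/2})$. For fixed $\tau$, the $\tilde O(K)$ bounds for general classes and for stumps are optimal up to logarithmic factors.

## 1 Introduction

A boosted classifier should have a large margin and few weak learners. Following Rosset, Zhu and Hastie [3], Xi and Xiang [1] study two candidates. $L_1$-Boost minimizes the loss under an $L_1$ constraint, and $\varepsilon$-Boost takes greedy steps of size $\varepsilon$. They prove margin bounds for both (see also [2, 4]). Two of their motivations remain without a guarantee.

The first is sparsity. In their experiments with stumps, $\varepsilon$-AdaBoost uses fewer weak learners than AdaBoost. Their analysis only bounds the number of rounds needed to come within about $\nu$ of the maximum margin, and that bound, $(\varepsilon\nu)^{-1}\ln m$, diverges as $\varepsilon\to0$.

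The second is speed. Their algorithm $L_1$-Boost.turn moves from one turning point of the solution path to the next, so it can be fast only if there are few turning points. It rests on *uniform learning*: all active weak learners have the same edge.

We obtain both guarantees for the exponential loss by giving the weak learners random costs close to 1. Both algorithms use only learners that attain the best cost-adjusted edge, and random costs prevent many learners from attaining it along any short trajectory of example weights. The proof has three parts. We establish this statement simultaneously for all trajectories, so it applies to an algorithm with memory. We then show that every greedy run with small steps has a short trajectory, in the sense of covering numbers. Finally, uniform learning makes the $L_1$ path move orthogonally to the active learners, and we show that it is then nearly orthogonal to most learners that are about to become active.

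On sparsity, the closest earlier results concern other algorithms. Rätsch and Warmuth [5] come within $\nu$ of the maximum margin in $O(\nu^{-2}\ln m)$ rounds. Grønlund, Larsen and Mathiasen [6] sparsify the result by discrepancy minimization to $O(\nu^{-2}\ln(m\nu^2))$ learners, which is optimal over all classes. For simple classes, Alon et al. [7] use fewer rounds by giving up weighted votes. They, and da Cunha, Larsen and Zou [8], also relate the expressive power of such classes to discrepancy. Our bounds hold for the ordinary greedy vote without post-processing, and fall below $\nu^{-2}$ for simple classes. Belanich and Ortiz [9] observed that the number of distinct stumps used by AdaBoost grows logarithmically with the number of rounds. We prove polylogarithmic growth for decreasing steps and random costs.

On turning points, the lasso path can have exponentially many [10]. Li and Singer [11] bound their number by a polynomial in the dimensions when the design has Gaussian noise. Our bounds leave the data unchanged and depend only logarithmically on $m$ and $p$.

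Several tools are borrowed. Random penalty weights appear in the randomized lasso [12]. Exponentially perturbed constraints are used to count simplex pivots in [13, 14], and exponential shifts limit near-ties in [15]. Lemma 3.3 adapts the sampling arguments of Haussler and Welzl [16] and Clarkson [17]. We also use standard chaining and the relative entropy potential of [18].

Section 2 defines the algorithms. Section 3 bounds the number of weak learners, and Section 4 the number of turning points. Section 5 shows that the unperturbed algorithms do not satisfy these bounds, and gives matching lower bounds. Section 6 concludes. The lemmas are proved in the appendix.

## 2 $L_1$-Boost and $\varepsilon$-Boost with Random Costs

We have examples $(\mathbf x_i,y_i)$, $i=1,\dots,m$, and weak learners $\mathcal H=\{h_1,\dots,h_p\}$, with $m,p\ge2$. Labels and predictions are $\pm1$. Write $a_j=(y_ih_j(\mathbf x_i))_{i\le m}$. A coefficient vector $\alpha\in\mathbb R^p$ determines scores, a loss and a distribution:
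$$z=\sum_j\alpha_ja_j,\qquad \mathcal L=\sum_ie^{-z_i},\qquad w_i=e^{-z_i}/\mathcal L .$$
Its margin is $\min_iz_i/\|\alpha\|_1$. Put $\|v\|_{\mathcal H}=\max_j|\langle a_j,v\rangle|\le\|v\|_1$. We assume throughout that $\theta^*=\min_w\|w\|_{\mathcal H}>0$, where $w$ ranges over distributions on the examples. By the minimax theorem, $\theta^*$ is the maximum margin.

**Costs.** Fix $\tau\in(0,1]$, and put $\nu=\tau\theta^*$ and $\sigma=\tau/(4\ln p)$. Draw $c_1,\dots,c_p$ independently from the logistic distribution with center $1+\tau/2$ and scale $\sigma$, conditioned on $[1,1+\tau]$. Its density $\varphi$ and distribution function $F$ satisfy, for all real $t$,
$$\sigma\varphi(t)\le F(t)(1-F(t))+2p^{-2},\qquad F(t+\sigma/2)\le2F(t)+2p^{-2}.\tag{1}$$
These are checked in Appendix A.1. For a distribution $w$, define
$$\gamma(w)=\max_j\frac{|\langle a_j,w\rangle|}{c_j}\in\Big[\frac{\theta^*}{1+\tau},1\Big],\qquad u=\frac w{\gamma(w)}.$$
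Call $h_j$ *tied* at $w$ if it attains this maximum. Thus $|\langle a_j,u\rangle|\le c_j$, with equality exactly for the tied learners. Also $\|u\|_1\le2/\theta^*$, and $\gamma$ is 1-Lipschitz in $\|\cdot\|_{\mathcal H}$.

**Algorithms.** We run the algorithms of [1] on the learners $h_j/c_j$. So $L_1$-AdaBoost solves
$$\min\ \mathcal L(\alpha)\quad\text{s.t.}\quad\sum_jc_j|\alpha_j|\le r.\tag{2}$$
By convexity, a feasible $\alpha$ is optimal if and only if $\langle z,w\rangle=r\gamma(w)$. This is the uniform learning condition
$$\sum_jc_j|\alpha_j|=r,\qquad\langle a_j,u\rangle=c_j\operatorname{sign}\alpha_j\ \text{ whenever }\alpha_j\ne0.\tag{3}$$

A *greedy run* with steps $\varepsilon_0,\dots,\varepsilon_{T-1}>0$ starts from $\alpha=0$. In round $n$ it does the following:

1. Select any $h_j$ tied at the current distribution $w_n$.
2. Add $\varepsilon_n\operatorname{sign}\langle a_j,w_n\rangle/c_j$ to $\alpha_j$.

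Constant steps give $\varepsilon$-AdaBoost.

We write $X\lesssim Y$ if $X\le C\ln^C(mp/\nu)\,Y$ for an absolute constant $C$.

**Definition 1.** Let $\Lambda\ge1$ and $1\le q\le2$. The class $\mathcal H$ is *$(\Lambda,q)$-simple* on the sample if, for every $\xi\in(0,1]$ and every $v$ with $\|v\|_1\le1$, there is a $v'$ with at most $\Lambda\xi^{-q}$ nonzero entries such that $\|v'\|_1\le1$ and $\|v-v'\|_{\mathcal H}\le\xi$. We then put
$$K=\Lambda\nu^{-q}\ge1/\nu .$$

Known sampling and discrepancy bounds give the following values (Appendix A.1).

| Class | $\Lambda$ | $q$ | $K$, up to logarithms |
|---|---|---|---|
| any class | $3\ln(4p)$ | $2$ | $\nu^{-2}$ |
| VC dimension $d\ge2$ | $C_d$ | $2d/(d+1)$ | $C_d\nu^{-2d/(d+1)}$ |
| stumps on $d$ features | $O(\sqrt d\ln^2m)$ | $1$ | $\sqrt d/\nu$ |

From now on, $(\Lambda,q)$ is any pair for which $\mathcal H$ is simple.

Let $\mathcal N(\xi)$ be a smallest $\xi$-net of the unit $L_1$ ball in $\|\cdot\|_{\mathcal H}$. Apply Definition 1 with $\xi/2$ and round the entries to multiples of $\xi/(2m)$. This gives $\ln|\mathcal N(\xi)|\le4\Lambda\xi^{-q}\ln(5m^2/\xi)$. The first row of the table always applies too, so whenever $\ln(1/\xi)\lesssim1$,
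$$1+\ln|\mathcal N(\xi)|\lesssim\min\{\Lambda\xi^{-q},\ \xi^{-2}\}.\tag{4}$$

## 3 Sparsity Analysis

Put $s=\sigma\theta^*/48$, so that $1/s\lesssim1/\nu$. Call a set $W$ of distributions *$(A_1,A_2)$-short* if, for every $\delta\in[s/2,1]$, it is covered by at most $A_1/\delta+A_2/\delta^2$ balls of $L_1$ radius $\delta$ with centers in $W$.

**Theorem 1.** *Fix $A_1\ge1$, $A_2\ge0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $(A_1,A_2)$-short sets $W$, the number of learners tied at some point of $W$ is*
$$\lesssim A_1K+A_2\nu^{-2}+\ln(1/\eta).$$

The set $W$ may depend on the costs. The proof reduces it to a finite family that does not, and applies the following lemma.

**Lemma 1.1.** *Fix a finite set $\mathcal T\subset\mathbb R^p$. With probability at least $1-\eta$, every $t\in\mathcal T$ with $t_j\le c_j$ for all $j$ has at most $\log_2(e|\mathcal T|/\eta)$ indices with $c_j\le t_j+\sigma/2$.*

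*Proof.* An exponential moment bound; see Appendix A.2. □

*Proof of Theorem 1.* Let $D$ be the least integer with $2^{-D}\le s$, so $D\lesssim1$. For $l=0,\dots,D$, choose a $2^{-l}$-net $W_l\subset W$ with at most $n_l=A_12^l+A_24^l$ points. Build a tree by joining each point of $W_0$ to the root $0$, and each point of $W_l$ to a point of $W_{l-1}$ within distance $2^{1-l}$.

An edge into level $l$ is a vector of $L_1$ norm at most $2^{1-l}$. Round it to $2^{1-l}\mathcal N(\xi_l)$, where $\xi_l=2^{l-1}s/(D+1)\le1$. Adding the rounded edges along a branch gives, for each $x\in W_D$, a vector $\hat x$ with $\|x-\hat x\|_{\mathcal H}\le s$. Also round $\gamma(x)$ up to a multiple $\hat\gamma_x$ of $s$.

If $w\in W$ is within distance $s$ of $x$, then $\|w-\hat x\|_{\mathcal H}\le2s$ and $|\gamma(w)-\hat\gamma_x|\le2s$. Since $|\langle a_j,w\rangle|/\gamma(w)\le2$ and $\hat\gamma_x\ge\theta^*/2$,
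$$\left|\frac{|\langle a_j,\hat x\rangle|}{\hat\gamma_x}-\frac{|\langle a_j,w\rangle|}{\gamma(w)}\right|\le\frac{6s}{\hat\gamma_x}\le\frac\sigma4.\tag{5}$$
Set $t_j=\max_{x\in W_D}|\langle a_j,\hat x\rangle|/\hat\gamma_x-\sigma/4$. Taking $w=x$ in (5) shows that $t_j\le c_j$ for all $j$. If $h_j$ is tied at some $w\in W$, then (5) gives $c_j\le t_j+\sigma/2$.

The vector $t$ is determined by the shape of the tree and the rounded values. Let $\mathcal T$ consist of all vectors obtainable from such data, with at most $n_l$ nodes at level $l$. This set does not depend on the costs. There are at most $4^n$ rooted trees with at most $n$ nodes, so
$$\ln|\mathcal T|\le C\sum_{l=0}^Dn_l\big(1+\ln(2/s)+\ln|\mathcal N(\xi_l)|\big).$$
We have $1/\xi_l\lesssim1/(2^l\nu)$. By (4) and $q\ge1$,
$$\ln|\mathcal T|\lesssim\sum_{l=0}^D\Big(A_12^l\Lambda(2^l\nu)^{-q}+A_24^l(2^l\nu)^{-2}\Big)\lesssim A_1K+A_2\nu^{-2}.$$
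Lemma 1.1 completes the proof. □

**Corollary 1.1.** *With probability at least $1-\eta$, every distribution has $\lesssim K+\ln(1/\eta)$ tied learners. This also bounds the support of every solution of (2), for all $r$.*

*Proof.* A single point is $(1,0)$-short, and active learners are tied by (3). □

The main result of this section covers all step size rules at once, including adaptive ones.

**Theorem 2.** *Fix $R\ge1$, $V\ge0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every greedy run with $\sum\varepsilon_n\le R$ and $\sum\varepsilon_n^2\le V$ selects*
$$\lesssim\big(K+V\nu^{-2}\big)\ln^2(eR)+\ln(1/\eta)$$
*distinct weak learners. For all costs, its margin is at least $\theta^*-\nu-(\ln m+V/2)/\sum\varepsilon_n$ whenever this number is positive.*

A greedy run zigzags, and its edges need not decrease. The next lemma shows that its trajectory is nevertheless short.

**Lemma 2.1.** *For any costs in $[1,1+\tau]$, such a run satisfies the stated margin bound. Its trajectory $\{w_0,\dots,w_{T-1}\}$ is $(A,AV)$-short for a number $A\lesssim\ln^2(eR)$ that depends on neither the costs nor the run.*

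*Proof.* Compare the edge with its running minimum; see Appendix A.3. □

*Proof of Theorem 2.* Each selected learner is tied at a point of the trajectory. Apply Theorem 1 with $A_1=A$ and $A_2=AV$. □

**Corollary 2.1.** *Let $\tau<1/3$ and $\varepsilon\le\nu$. After $\lceil(\varepsilon\nu)^{-1}\ln m\rceil$ rounds, $\varepsilon$-AdaBoost with random costs has margin at least $\theta^*-3\nu$. With probability at least $1-\eta$, it has used*
$$\lesssim K+\varepsilon\nu^{-3}+\ln(1/\eta)$$
*distinct weak learners. For $\varepsilon\le\nu^2$ the bound is $\lesssim K+\ln(1/\eta)$, and one event serves for all such $\varepsilon$.*

*Proof.* The total step $r$ lies between $\nu^{-1}\ln m$ and $R=1+\nu^{-1}\ln m$, and $\sum\varepsilon_n^2=\varepsilon r$. For the last claim take $V=\nu^2R$ and use $1/\nu\le K$. □

For stumps, the bound falls from about $\nu^{-2}$ to about $\sqrt d/\nu$ as the step shrinks, although the number of rounds grows. As another example, the steps $\varepsilon_n=(n+1)^{-1/2}$ give $\lesssim\nu^{-2}\ln^3(eT)+\ln(1/\eta)$ distinct learners in $T$ rounds.

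## 4 Turning Points of $L_1$-Boost

The scores $z(r)$ of a solution of (2) are unique by strict convexity. Hence so are $w(r)$, $\gamma(r)=\gamma(w(r))$ and $u(r)$. Primes denote derivatives in $r$.

Call $r>0$ a *turning point of $h_j$* if every neighborhood of $r$ contains a budget at which some solution has $\alpha_j=0$, and one at which some solution has $\alpha_j\ne0$. Let $N(I)$ count the pairs $(j,r)$ of this kind with $r\in I$. Entries, exits and re-entries all count.

**Theorem 3.** *With random costs, for every $R>0$,*
$$\mathbb E\,N((0,R])\lesssim K\big(1+\sqrt{\ln(1+R)}\big),\qquad\mathbb E\,N((0,\infty))\lesssim K^{3/2}.$$
*In particular, for $\tau<1/2$, the path has margin at least $\theta^*-2\nu$ at $r=\nu^{-1}\ln m$, after $\lesssim K$ expected turning points.*

For fixed $\theta^*$ and $\tau$, the entire path therefore has only polylogarithmically many expected turning points in $m$ and $p$.

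We need four lemmas. Put
$$S(R)=\sqrt{(1+\ln m)\ln(1+R)},\qquad\mu_j(r)=F(|\langle a_j,u(r)\rangle|).$$
The weight $\mu_j$ is the chance that a fresh cost would fall below the current normalized edge of $h_j$.

**Lemma 3.1.** *For any costs in $[1,1+\tau]$, both $w(r)$ (in $L_1$) and $\gamma(r)$ are 1-Lipschitz, and $\min_iz_i(r)\ge r\gamma(r)-\ln m$. Moreover,*
$$\int_0^\infty(1+r)\|w'\|_1^2\,dr\le1+\ln m,\qquad\int_0^R\|u'\|_1\,dr\le\frac{2(1+S(R))}{\theta^*},\qquad\|u'\|_1\le\frac{8\|w'\|_1}{\theta^{*2}}\ \text{ a.e.}$$

**Lemma 3.2.** *For every interval $I\subset(0,\infty)$,*
$$\mathbb E\,N(I)\le\frac1\sigma\,\mathbb E\int_I\sum_j\mu_j|\langle a_j,u'\rangle|\,dr+\frac2{\sigma p}\sup_c\int_I\|u'\|_1\,dr.$$

**Lemma 3.3.** *For $\eta\in(0,1)$ there is a number $Y\lesssim\nu K+\ln(1/\eta)$ with the following property. For each fixed $r>0$, with probability at least $1-\eta$, every $v$ orthogonal to all the $a_j$ tied at $w(r)$ satisfies*
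$$\sum_j\mu_j(r)|\langle a_j,v\rangle|\le Y\|v\|_1.$$

The total weight $\sum_j\mu_j$ is bounded by about $K$, so orthogonality gains a factor $\nu$.

**Lemma 3.4.** *For $1\le k\le p$ there is an $R_k$ with $\ln(1+R_k)\lesssim k$ such that $\int_{R_k}^\infty\|u'\|_1\,dr\le1/p$ for all costs under which at most $k$ learners are tied at each $w(r)$.*

These lemmas are proved in Appendices A.4 to A.7.

*Proof of Theorem 3.* If $h_j$ is tied at $w(r)$, then $|\langle a_j,u(\cdot)\rangle|$ takes its largest possible value $c_j$ at $r$. Hence $\langle a_j,u'(r)\rangle=0$ whenever $u'(r)$ exists.

Apply Lemma 3.3 to $v=u'(r)$ with $\eta=(\theta^*/p)^2$, so that $Y\lesssim\nu K$. Call $r$ bad if the resulting inequality fails. Each $r$ is bad with probability at most $\eta$, and even then the sum is at most $p\|u'\|_1$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$p\,\mathbb E\int_0^R\mathbf 1_{\rm bad}\|u'\|_1\,dr\le\frac{8p}{\theta^{*2}}\Big(\int_0^R\frac{\eta\,dr}{1+r}\Big)^{1/2}(1+\ln m)^{1/2}=\frac{8S(R)}{\theta^*}.$$
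By Lemmas 3.1 and 3.2,
$$\mathbb E\,N((0,R])\le\frac{(2Y+10)(1+S(R))}{\sigma\theta^*}.$$
Since $\sigma\theta^*=\nu/(4\ln p)$, this is the first bound.

For the second bound, Corollary 1.1 gives an integer $k\le p$ with $k\lesssim K$ such that, except with probability $p^{-2}$, no distribution has more than $k$ tied learners. The first bound gives $\mathbb E\,N((0,R_k])\lesssim K^{3/2}$.

For all costs, Lemma 3.1 and Lemma 3.4 with $p$ in place of $k$ give $\int_0^\infty\|u'\|_1\,dr\lesssim\sqrt p/\theta^*$. Now use Lemma 3.2 with the crude bound $p\|u'\|_1$:
$$\mathbb E\,N((R_k,\infty))\lesssim\frac p\sigma\Big(\frac1p+\frac{\sqrt p}{p^2\theta^*}\Big)+\frac{\sqrt p}{\sigma p\,\theta^*}\lesssim\frac1\nu\le K.$$

The margin claim follows from Lemma 3.1, $\gamma\ge\theta^*-\nu$ and $\|\alpha\|_1\le r$. □

## 5 Lower Bounds

With constant $\theta^*$ and $\tau$, our bounds are polylogarithmic. The unperturbed algorithms admit no such bounds.

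**Theorem 4.** *For every $p\ge4$ there is a sample with $m\le2p^2$ and $\theta^*\ge1/2$ on which the following holds when all costs equal 1. For $\varepsilon\le1/p$, $\varepsilon$-AdaBoost has used at least $\sqrt{p/2}$ learners once its total step reaches 1. The $L_1$ path has at least $\lfloor\sqrt{2p}\rfloor-1$ turning points in $(0,1]$.*

*Proof.* Form groups of sizes $p+1,\dots,2p$, and let $h_j$ err exactly on group $j$. Its edge is $1-2W_j$, where $W_j$ is the weight of that group. So $\theta^*=1-2/p$, and under positive weights the tied learners are those with the lightest groups. For $\alpha\ge0$ we have $W_j\propto(p+j)e^{2\alpha_j}$.

Suppose $\varepsilon$-AdaBoost has used $k<p$ learners. These are $h_1,\dots,h_k$. When $h_j$ was last selected, its group was no heavier than group $k+1$. Thus
$$\alpha_j\le\varepsilon+\tfrac12\ln\frac{p+k+1}{p+1}\le\frac{2k}p.$$
Summing over $j$ gives $1\le2k^2/p$.

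By (3), the $L_1$ path is $\alpha_j=\frac12\max\{0,\ln(t/(p+j))\}$ for $t\ge p+1$. Learner $k\ge2$ enters at $t=p+k$, where $0<r\le k^2/(2p)$. □

The next theorem is a shattering bound of the kind studied in [7, 8]. We include it to show that $K$ has the right order, and claim no novelty for it.

**Theorem 5.** *Let $d$ be a power of two and $m\ge2$ a multiple of $d$. There is a sample with $d$ features on which stumps have $\theta^*\ge\sqrt d/(2m)$ and every consistent weighted vote uses $\Omega(m/\ln m)$ stumps. This is $\Omega(\sqrt d/(\theta^*\ln m))$, and for $m=d$ it is $\Omega(1/(\theta^{*2}\ln m))$.*

*Proof.* Let $U$ be a $d\times d$ Hadamard matrix. Split the points into $m/d$ blocks, and give point $i$ of block $b$ the features $x_j=4b+U_{ij}$. The function
$$\operatorname{sign}(x_j-4b)-\tfrac12\operatorname{sign}(x_j-4b+2)-\tfrac12\operatorname{sign}(x_j-4b-2)$$
equals $U_{ij}$ on block $b$ and vanishes on the other blocks. Every labeling of a block is $U\beta$ with $\|\beta\|_2=1$, hence $\|\beta\|_1\le\sqrt d$. So every labeling of the sample has margin at least $\sqrt d/(2m)$.

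Up to sign there are at most $3m$ stumps. By Sauer's lemma, votes of $k$ of them realize at most $(3m)^k(m+1)^k$ labelings. Realizing all $2^m$ labelings requires $k=\Omega(m/\ln m)$. □

This also bounds the number of turning points from below. An active learner with no earlier turning point must be tied at the uniform distribution, and almost surely only one learner is.

## 6 Conclusion

On separable data, one random rescaling of the weak learners makes $\varepsilon$-AdaBoost sparse and gives the $L_1$-AdaBoost path few turning points. The same quantity $K$ controls both. For fixed $\tau$ it is optimal up to logarithms, for general classes and for stumps.

The results have limits. They concern the exponential loss, and we have not optimized the logarithmic factors. The weak learner must maximize the cost-adjusted edge exactly, which is easy for stumps but may be hard for larger classes. Theorem 3 counts turning points and does not bound the work of solving the nonlinear equations between them. We do not know whether $K^{3/2}$ is the right order for the entire path.

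## A Appendix: Proof

### A.1 The facts in Section 2

*Inequalities (1).* Put $P=p^2$, $\kappa=(P-1)/(P+1)$ and $\zeta=1/(P+1)$. On $[1,1+\tau]$, the unconditioned logistic distribution function is $G=\kappa F+\zeta$, and $1-G=\kappa(1-F)+\zeta$. Therefore
$$\sigma\varphi=G(1-G)/\kappa=\kappa F(1-F)+P/(P^2-1),$$
which gives the first inequality. It implies $(F+2/P)'\le(F+2/P)/\sigma$. The second follows because $e^{1/2}<2$.

*Arbitrary classes.* Draw $\operatorname{sign}(v_i)$ times the $i$th unit vector with probability $|v_i|$, and $0$ with the remaining probability. Average $\lceil2\xi^{-2}\ln(4p)\rceil$ independent draws. By Hoeffding's inequality, the average is within $\xi$ of $v$ in $\|\cdot\|_{\mathcal H}$ with probability at least $1/2$.

*The other two rows.* We use repeated halving [19]. By splitting $(y_iv_i)_i$ into positive and negative parts, it suffices to approximate the means of all the $h_j$ under a distribution. Up to an arbitrarily small error, that distribution is uniform on a multiset whose size is a power of two.

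Suppose any $n$ points can be two-colored with imbalance at most $\operatorname{disc}(n)$ on the whole multiset and on each set $\{h_j=1\}$. Balance the colors and keep one of them. This halves the multiset and changes each mean by $O(\operatorname{disc}(n)/n)$.

A set system with shatter function $O(n^d)$, $d>1$, has discrepancy $O_d(n^{1/2-1/(2d)})$ [20]. Halving down to $n$ points then costs $O_d(n^{-(d+1)/(2d)})$ in total. This gives the second row.

If each of $n$ points lies in at most $t$ sets, the discrepancy is $O(\sqrt{t\ln n})$ [21]. Apply this to the dyadic intervals of the $d$ feature orderings, for which $t=O(d\ln n)$. Each stump is a union of $O(\ln n)$ such intervals, so $\operatorname{disc}(n)=O(\sqrt d\ln^2n)$. Halve down to $n$ of order $\sqrt d\,\xi^{-1}\ln^2m$, or keep $v$ itself if this exceeds $m$. This gives the third row. □

### A.2 Lemma 1.1

Fix $t\in\mathcal T$. Let $X_j=0$ if $c_j<t_j$, let $X_j=2$ if $t_j\le c_j\le t_j+\sigma/2$, and let $X_j=1$ otherwise. By (1),
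$$\mathbb EX_j=1-2F(t_j)+F(t_j+\sigma/2)\le1+2p^{-2}.$$
By independence, $\mathbb E\prod_jX_j\le e$. Markov's inequality and a union bound show that, with probability at least $1-\eta$, the product is at most $e|\mathcal T|/\eta$ for every $t\in\mathcal T$. □

### A.3 Lemma 2.1

Write $\gamma_n=\gamma(w_n)$, $g_n=\min_{k\le n}\gamma_k$, $r_n=\sum_{k<n}\varepsilon_k$ and $\theta_c=\min_w\gamma(w)\ge\theta^*-\nu$.

Round $n$ adds $\varepsilon_nb_n$ to $z$, where $b_n=\pm a_j/c_j\in[-1,1]^m$. We have $\langle b_n,w_n\rangle=\gamma_n$, and $\langle b_n,w\rangle\le\gamma(w)$ for all $w$. Hoeffding's lemma gives
$$\ln\mathcal L_{n+1}-\ln\mathcal L_n\le-\varepsilon_n\gamma_n+\varepsilon_n^2/2.$$
The final scores thus satisfy $\min_iz_i\ge-\ln\mathcal L_T\ge\theta_cr_T-\ln m-V/2$. Since $\|\alpha\|_1\le r_T$, the margin bound follows.

The same estimate gives, for every distribution $w$ and all $k\le k'$,
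$$\mathrm{KL}(w\|w_{k'})-\mathrm{KL}(w\|w_k)\le\sum_{n=k}^{k'-1}\Big(\varepsilon_n(\gamma(w)-\gamma_n)+\frac{\varepsilon_n^2}2\Big).\tag{6}$$

*Two consequences.* Take $k=0$ and let $w$ minimize $\gamma$. Since $\mathrm{KL}(w\|w_0)\le\ln m$,
$$r_n(g_n-\theta_c)\le\ln m+V/2.\tag{7}$$
Next let $k$ be a round with $\gamma_k=g_k$, and let $k'$ be the next such round, or $T$ if there is none. Then $g_n=\gamma_k$ on $[k,k')$. With $w=w_k$, the left side of (6) is nonnegative. Summing over these intervals gives
$$\sum_n\varepsilon_n(\gamma_n-g_n)\le V/2.\tag{8}$$

*Blocks.* Fix $\delta\in[s/2,1]$. Set $n_0=0$, and let $n_{i+1}$ be the first round in $(n_i,T)$ whose distribution is more than $\delta$ from $w_{n_i}$. If this process ends at $n_M$, then $M+1$ balls cover the trajectory.

For $i<M$, let $\rho_i$, $v_i$ and $E_i$ be the sums of $\varepsilon_n$, $\varepsilon_n^2$ and $\varepsilon_n(\gamma_n-g_n)$ over the block $[n_i,n_{i+1})$. When $z$ moves with velocity $b\in[-1,1]^m$, the $L_1$ speed of $w$ is $\mathbb E_w|b-\mathbb E_wb|\le1$. Hence $\delta\le\rho_i\le R$.

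Let $1\le i<M$, and let $k$ minimize $\gamma_k$ in block $i-1$. Averaging over that block gives $\gamma_k\le g_{n_{i-1}}+E_{i-1}/\rho_{i-1}$. In block $i$ we have $\gamma_n\ge g_{n_{i+1}}$. Put $\Delta_i=g_{n_{i-1}}-g_{n_{i+1}}\ge0$.

One of $w_{n_i}$ and $w_{n_{i+1}}$ is at least $\delta/2$ from $w_k$. Apply (6) with $w=w_k$ and that endpoint. The terms $\varepsilon_n(\gamma_k-\gamma_n)$ in block $i-1$ are nonpositive, so Pinsker's inequality gives
$$\frac{\delta^2}8\le\rho_i\Delta_i+\frac{\rho_i}{\rho_{i-1}}E_{i-1}+\frac{v_{i-1}+v_i}2.\tag{9}$$

*Counting.* Call $i$ regular if $\rho_i\le2\rho_{i-1}$. By (8), the last two terms of (9) sum to at most $2V$ over regular indices. So all but at most $32V/\delta^2$ regular indices satisfy $\sqrt{\rho_i\Delta_i}\ge\delta/4$.

Cut $[0,R]$ at $1,2,4,\dots$. Each cut point is interior to at most two of the intervals $[r_{n_{i-1}},r_{n_{i+1}}]$. Consider the indices whose interval lies within one piece.

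- In a piece contained in $[x,2x]$, we have $\sum\rho_i\le x$. By (7) and telescoping, $\sum\Delta_i\le(2\ln m+V)/x$.
- In $[0,1]$, we have $\sum\rho_i\le1$ and $\sum\Delta_i\le2$.

By Cauchy–Schwarz, each piece has at most $(4/\delta)\sqrt{2+2\ln m+V}$ indices with $\sqrt{\rho_i\Delta_i}\ge\delta/4$. Since $\sqrt V/\delta\le1+V/\delta^2$, the number of regular indices is $\lesssim(1/\delta+V/\delta^2)\ln(eR)$.

Finally, $\delta\le\rho_i\le R$ allows at most $\log_2(R/\delta)\lesssim\ln(eR)$ consecutive irregular indices. Therefore $M+1\lesssim(1/\delta+V/\delta^2)\ln^2(eR)$. □

### A.4 Lemma 3.1

Let tildes denote the quantities at a second budget $\tilde r$. Optimality gives $\langle z,w\rangle=r\gamma$, and feasibility gives $\langle z,\tilde w\rangle\le r\tilde\gamma$. The same holds with the roles exchanged. By Pinsker's inequality,
$$\|w-\tilde w\|_1^2\le\mathrm{KL}(w\|\tilde w)+\mathrm{KL}(\tilde w\|w)=\langle w-\tilde w,\tilde z-z\rangle\le(\tilde r-r)(\gamma-\tilde\gamma).$$
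Also $|\gamma-\tilde\gamma|\le\|w-\tilde w\|_1$. So $w$ and $\gamma$ are 1-Lipschitz, $\gamma$ is nonincreasing, and $\|w'\|_1^2\le-\gamma'$ almost everywhere.

Let $H(r)\in[0,\ln m]$ be the entropy of $w(r)$. Then
$$0\le\mathrm{KL}(\tilde w\|w)=H-\tilde H+\langle z,\tilde w-w\rangle\le H-\tilde H+r(\tilde\gamma-\gamma).$$
Thus $H$ is nonincreasing and $-r\gamma'\le-H'$. It follows that $\int_0^\infty(1+r)(-\gamma')\,dr\le1+\ln m$, which proves the first integral bound. Cauchy–Schwarz then gives $\int_0^R\|w'\|_1\,dr\le S(R)$.

Both bounds on $u'$ follow from $\|u'\|_1\le\|w'\|_1/\gamma+|\gamma'|/\gamma^2$. For the integral, use $\int|\gamma'|/\gamma^2\le2/\theta^*$. For the pointwise bound, use $|\gamma'|\le\|w'\|_1$.

Finally, $z_i-\min_kz_k\le\ln(1/w_i)$. Averaging under $w$ gives $r\gamma-\min_kz_k\le\ln m$. □

### A.5 Lemma 3.2

For a set $B$ of learners, let $u^B(r)$ be the vector $u(r)$ obtained after raising every cost in $B$ to $1+\tau$. It is independent of $(c_j)_{j\in B}$. For $r>0$ we have two facts.

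(a) *If some solution vanishes on $B$, then $u^B=u$.* Such a solution has an active, hence tied, learner outside $B$. Raising the costs in $B$ therefore preserves $\gamma$ and condition (3).

(b) *Put $f_j(r)=|\langle a_j,u^{\{j\}}(r)\rangle|$. If $f_j<c_j$, then $u=u^{\{j\}}$ and every solution has $\alpha_j=0$. If $f_j>c_j$, then every solution has $\alpha_j\ne0$.* In the first case, $h_j$ is not tied under the raised cost. Lowering its cost back to $c_j$ leaves it untied and preserves (3). In the second case, a solution with $\alpha_j=0$ would give $f_j=|\langle a_j,u\rangle|\le c_j$ by (a).

The function $f_j$ is Lipschitz by Lemma 3.1. By (b), every turning point of $h_j$ satisfies $f_j(r)=c_j$. Condition on the other costs, which fixes $f_j$. By the area formula and (1), the expected number of such $r$ in $I$ is
$$\int_I\varphi(f_j)|f_j'|\,dr\le\frac1\sigma\int_IF(f_j)(1-F(f_j))|f_j'|\,dr+\frac2{\sigma p^2}\int_I|f_j'|\,dr.$$

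The factor $1-F(f_j(r))$ is the conditional probability that $c_j>f_j(r)$. On the open set of $r$ where this holds, $u=u^{\{j\}}$, so $F(f_j)|f_j'|=\mu_j|\langle a_j,u'\rangle|$ almost everywhere on it. The first integral on the right therefore has expectation at most $\mathbb E\int_I\mu_j|\langle a_j,u'\rangle|\,dr$. The second is at most $\sup_c\int_I\|u'\|_1\,dr$. Sum over $j$. □

### A.6 Lemma 3.3

*The total weight.* For each $\hat u\in(2/\theta^*)\mathcal N(\sigma\theta^*/8)$, put $t_j=|\langle a_j,\hat u\rangle|-\sigma/4$. The probability that $c_j\ge t_j$ for all $j$ is at most $\exp(-\sum_jF(t_j))$. So with probability at least $1-\eta/2$, every net point with $t\le c$ satisfies
$$\sum_jF(t_j)\le\ln\big(2|\mathcal N(\sigma\theta^*/8)|/\eta\big).$$
Some net point is within $\sigma/4$ of $u(r)$. For that point, $t\le c$ and $|\langle a_j,u\rangle|\le t_j+\sigma/2$. By (1) and (4),
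$$\sum_j\mu_j\lesssim K+\ln(1/\eta).\tag{10}$$

*Sets without tied learners.* For a fixed set $B$ and $x>0$,
$$\Pr\Big[\text{no learner in }B\text{ is tied at }w(r),\ \sum_{j\in B}\mu_j\ge x\Big]\le e^{-x}.\tag{11}$$
Indeed, on this event $u=u^B$ by fact (a) of A.5. Condition on the costs outside $B$, which fixes the numbers $t_j=|\langle a_j,u^B\rangle|$. The event requires $\sum_{j\in B}F(t_j)\ge x$ and $c_j>t_j$ for all $j\in B$. When the first condition holds, the second has probability $\prod_{j\in B}(1-F(t_j))\le e^{-x}$.

*Directions.* Let $D$ be the least positive integer with $2^{-D}\le\nu$. For $l=1,\dots,D$ and $\hat v\in\mathcal N(2^{-l-1})$, put
$$B(l,\hat v)=\{j:|\langle a_j,\hat v\rangle|>2^{-l-1}\}.$$
By (11), with probability at least $1-\eta/2$, each of these sets that contains no tied learner has weight at most
$$x_l=\ln\big(2D|\mathcal N(2^{-l-1})|/\eta\big)\lesssim\Lambda2^{lq}+\ln(1/\eta).$$

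Let $v$ be orthogonal to the tied $a_j$, with $\|v\|_1=1$. Choose $\hat v$ within $2^{-l-1}$ of $v$. Then $B(l,\hat v)$ contains no tied learner, and it contains every $j$ with $|\langle a_j,v\rangle|>2^{-l}$. Grouping the learners by the size of $|\langle a_j,v\rangle|$ and using (10),
$$\sum_j\mu_j|\langle a_j,v\rangle|\le2^{-D}\sum_j\mu_j+\sum_{l=1}^D2^{1-l}x_l\lesssim\Lambda\nu^{1-q}+\ln(1/\eta).$$
Since $\Lambda\nu^{1-q}=\nu K$, the lemma follows. □

### A.7 Lemma 3.4

Let $r>2\ln m/\theta^*$ be a point where $w$ and $\gamma$ are differentiable. Then $z_{\min}=\min_iz_i>0$ by Lemma 3.1. Since $z_i=-\ln w_i+r\gamma-H$, the scores are differentiable at $r$ too. Let $\mathcal S$ be the span of the tied vectors $a_j$.

*The speed is a distance.* By continuity, a learner that is untied at $r$ stays untied nearby. Hence $z,z'\in\mathcal S$. Each tied $|\langle a_j,u(\cdot)\rangle|$ is maximal at $r$, so $u'\perp\mathcal S$. Differentiating $\langle u,z\rangle=r$ now gives $\langle w,z'\rangle=\gamma$. Therefore
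$$u_i'/u_i=\kappa-z_i',\qquad\kappa=\gamma-\gamma'/\gamma.$$
The relation $u'\perp\mathcal S$ says that $z'$ is the projection of $\kappa\mathbf 1$ onto $\mathcal S$ in $L^2(w)$. Since $|\gamma'|\le1$,
$$\|u'\|_1\le\frac\kappa\gamma\operatorname{dist}_{L^2(w)}(\mathbf 1,\mathcal S)\le\frac5{\theta^{*2}}\operatorname{dist}_{L^2(w)}(\mathbf 1,\mathcal S).\tag{12}$$

*The distance is small.* Put $Q=(k+1)!$ and $J=\{i:z_i<(1+1/Q)z_{\min}\}$. Restrict all vectors to $J$, and choose $k_0\le k$ tied vectors that form a basis of the restricted span.

We claim that this span contains $\mathbf 1$. Otherwise, the basis together with $\mathbf 1$ has a nonzero minor of order $k_0+1$, and this minor is an integer. Subtracting $z/z_{\min}$ from the column $\mathbf 1$ does not change the minor, and makes the entries of that column smaller than $1/Q$ in absolute value. The minor then has absolute value less than $(k_0+1)!/Q\le1$, a contradiction.

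By Cramer's rule, the coefficients expressing $\mathbf 1$ in this basis have absolute value at most $k!$. So some $f\in\mathcal S$ equals 1 on $J$ and satisfies $|1-f_i|\le1+k\cdot k!\le Q$ everywhere. Outside $J$ we have $w_i\le e^{-z_{\min}/Q}$. Using $z_{\min}\ge r\theta^*/2-\ln m$,
$$\operatorname{dist}_{L^2(w)}(\mathbf 1,\mathcal S)\le Q\sqrt{m\,e^{-z_{\min}/Q}}\le mQ\,e^{-r\theta^*/(4Q)}.$$
Insert this in (12) and integrate. The lemma holds with
$$R_k=\frac{4Q}{\theta^*}\ln\frac{20\,m\,p\,Q^2}{\theta^{*3}},$$
and $\ln(1+R_k)\lesssim k$ because $\ln Q\le k\ln(p+1)$. □

## B Reference

1. Y. Xi and Z. Xiang. New results on boosting with $L_1$ regularization. COS511 term project.
2. Y. Xi, Z. Xiang, P. Ramadge, and R. Schapire. Speed and sparsity of regularized boosting. *AISTATS*, 2009.
3. S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR* 5, 2004.
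4. M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.
5. G. Rätsch and M. Warmuth. Efficient margin maximizing with boosting. *JMLR* 6, 2005.
6. A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
7. N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.
8. A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
9. J. Belanich and L. E. Ortiz. On the convergence properties of optimal AdaBoost. arXiv:1212.1108.
10. J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.
11. Y. Li and Y. Singer. The well tempered lasso. *ICML*, 2018.
12. N. Meinshausen and P. Bühlmann. Stability selection. *J. Royal Statistical Society B* 72, 2010.
13. J. Kelner and D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.
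14. E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.
15. G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
16. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.
17. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
18. Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.
19. J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.
20. J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13, 1995.
21. W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms* 12, 1998.
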